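\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\calclayout
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}

\newcommand{\bR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}

\title[The number of arcs in the Chow-Rashevski\u\i\ Theorem]{Sharp bounds for the number of arcs\\ in the Chow-Rashevski\u\i\ Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_1,\dots,X_p$ be smooth local generators of a possibly singular distribution. Assume that their iterated Lie brackets span a distribution of constant rank $M$, and that brackets of length at most $\mu$ suffice for this. We bound the number of arcs needed to join nearby points of a leaf, an arc being an integral curve of a constant linear combination of the $X_i$. Near a point where the distribution has corank $c\geq 1$ in the leaf, $\min\{M,\,c+2,\,14\,c^{1-1/\mu}\}$ arcs are enough, while the standard general bound is $2M$. The total length of the arcs can be kept below $K$ times the control distance, with $K$ depending only on $M$ and $\mu$. The bound $\min\{M,c+2\}$ is attained for all $1\le c<M$, and the bound $14\,c^{1-1/\mu}$ is optimal up to an absolute factor for all $c\ge1$ and $\mu\ge2$. On Carnot groups the result is global, and for Carnot groups of step two the optimal bound is exactly $2\lfloor\sqrt c\rfloor+1$.
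\end{abstract}
\maketitle

\section{Introduction}

The theorem of Rashevski\u\i\ \cite{Ra} and Chow \cite{Ch} says that {\it if finitely many smooth vector fields on a connected manifold are bracket generating, then one can travel between any two points along finitely many arcs of their integral curves}. Giannotti, Spiro and Zoppello \cite[Thm.~3.3]{GSZ} proved a version for a possibly singular distribution $\cD$ of {\it uniform $\mu$-type}. This means that the brackets of length at most $\mu$ span an involutive distribution of constant rank $M$. Their conclusion is that the $\cD$-path components are the leaves of this larger distribution.

The hypotheses of such connectivity statements have been weakened in several ways. Sussmann \cite{Su} described the orbits of arbitrary families of smooth vector fields. More recently, Feleqi, Gupta and Rampazzo \cite{FGR} allowed the brackets to be just bounded and measurable, and Kryzhevich, Stepanov and Trevisan \cite{KST} considered Sobolev vector fields. Here we keep the hypotheses of \cite{GSZ} and strengthen the conclusion, by asking how many arcs are needed.

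The question makes sense only for a prescribed class of arcs, since the corners of a path tangent to a bracket generating distribution can be removed (see e.g.\ \cite{OT}). As in \cite{Gr2,GZ}, we fix generators $X_1,\dots,X_p$ and call {\it arc} an integral curve of a linear combination $\sum a^iX_i$ with constant coefficients. In the language of Control Theory, we are counting the pieces of a piecewise constant control.

The construction in \cite{GSZ}, which is based on commutators of flows, reaches a neighbourhood of a point $x_o$ in its leaf with at most $2M(3\cdot2^{\mu-1}-2)$ arcs. A better bound, $2M$, comes from the argument of Krener \cite{Kr}, as presented by Agrachev, Barilari and Boscain \cite[\S 3.2]{ABB}: one gains a dimension with each arc until an open set is reached, and then travels back. If $c=M-\dim\cD_{x_o}$ is the corank, the same argument with a more careful count gives $2c+1$. Smaller values are known for particular Carnot groups. Greshnov and Zhukov \cite{GZ} showed that three arcs suffice in step two and corank one, and Greshnov found the optimal numbers for the Engel group (four, \cite{Gr1}) and for the free group of step two and rank three (three, \cite{Gr2}). We do not know of an earlier general bound that improves on the factor $2$.

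In this paper we prove (Theorem \ref{main}) that, for $c\ge1$,
\[
\min\big\{\,M,\ c+2,\ \lfloor 14\,c^{1-1/\mu}\rfloor\,\big\}
\]
arcs suffice near $x_o$. So the factor $2$ can be removed, and for bounded depth the number of arcs is {\it sublinear} in the corank. Moreover, between sufficiently close points, this number of arcs realises the control distance up to a factor that depends only on $M$ and $\mu$. This holds uniformly near singular points as well. The count is sharp (Theorem \ref{sharp}): $\min\{M,c+2\}$ is the best possible bound in terms of $M$ and $c$, and the best possible bound in terms of $c$ and $\mu$ lies between $\frac13c^{1-1/\mu}$ and $14\,c^{1-1/\mu}$.

Our proof keeps Krener's scheme of enlarging a submanifold and travelling back, and shows that the submanifold grows faster than that scheme requires. If its codimension is $n\ge2$, one arc adds two dimensions (Lemma \ref{two}), and $\mu$ arcs add at least $\Delta$ dimensions, where $\Delta$ is the least integer with $\binom{\Delta+\mu}{\mu}>n$ (Lemma \ref{many}). The first fact is modelled on Palatini's lemma for secant varieties (see \cite{Ad}). The return trip has a counterpart in the same theory, namely the comparison between maximal and generic ranks by Blekherman and Teitler \cite{BT}. The length estimate uses the rescaling method of Nagel, Stein and Wainger \cite{NSW}, in the form developed by Tao and Wright \cite{TW} and Street \cite{St}.

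The paper is organised as follows. In \S\ref{prelim} we define broken lines, and in \S\ref{statements} we state the two theorems. They are proved in \S\ref{proofmain} and \S\ref{proofsharp}. In \S\ref{carnot} we derive a global corollary for Carnot groups and find the exact bound for those of step two.

\section{Broken lines tangent to distributions}\label{prelim}

\subsection{Generalised distributions and their generators}
Manifolds, maps and vector fields are of class $C^\infty$. Submanifolds are non-empty and, except for the leaves of foliations, embedded.

Let $(V,\cD)$ be a generalised distribution on a manifold $\cM$, in the sense of \cite[Def.~2.1]{GSZ}. We use only the following part of that definition. $V$ is a set of local vector fields, and $\cM$ is covered by open sets $\cU$ on which $V$ consists of the combinations, with smooth coefficients, of finitely many {\it local generators} $X_1,\dots,X_p$. The space $\cD_x$ is the span of the vectors $X_i|_x$, and its dimension may depend on $x$. A {\it $\cD$-path} is a piecewise regular curve tangent to the spaces $\cD_x$.

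Fix local generators on $\cU$. For $a\in\bR^p$ we write $X_a=\sum_ia^iX_i$ and denote by $|a|$ the Euclidean norm. The {\it brackets of length $j$} are the vector fields
\[
X_{a_1\dots a_j}=[X_{a_1},[X_{a_2},\dots[X_{a_{j-1}},X_{a_j}]\dots]],\qquad a_1,\dots,a_j\in\bR^p .
\]

\subsection{Broken lines and the control distance}
We denote by $\Phi^X_t$ the flow of $X$.

\begin{definition}
The {\it broken line with $k$ arcs}, starting point $x$ and {\it controls} $w=(a_1,\dots,a_k)\in(\bR^p)^k$ is the curve in $\cU$ that starts at $x$ and follows $X_{a_1},\dots,X_{a_k}$ in this order, each for unit time. Its {\it length} is $\sum_j|a_j|$ and its endpoint is
\[
E_k(x,w)=\Phi_1^{X_{a_k}}\circ\dots\circ\Phi_1^{X_{a_1}}(x).
\]
\end{definition}

The map $E_k$ is smooth on its domain, which is an open neighbourhood of $\cU\times\{0\}$. Zero controls are allowed, so that ``$k$ arcs'' means ``at most $k$ arcs''. After discarding the constant arcs and subdividing the others if necessary, a broken line is a $\cD$-path.

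The {\it control distance} $d(x,y)\in[0,\infty]$ is the infimum of $\int_0^1|u(t)|\,dt$ over the $u\in L^1([0,1],\bR^p)$ for which $\dot\gamma=X_{u(t)}(\gamma)$ has a solution in $\cU$ going from $x$ to $y$. It is positive for $x\ne y$, and no broken line from $x$ to $y$ is shorter than $d(x,y)$.

\section{Distributions of uniform $\mu$-type and the number of arcs}\label{statements}

\subsection{Distributions of uniform $\mu$-type}
Let $\cD_{-j}|_x$ be the span of the values at $x$ of the iterated brackets of at most $j$ elements of $V$. By the Jacobi and Leibniz identities, it is spanned by the brackets of length at most $j$ of any set of local generators.

\begin{definition}[{\cite[Def.~3.1]{GSZ}}]
$(V,\cD)$ is of {\it uniform $\mu$-type} if $\cD_{-j}=\cD_{-\mu}$ for all $j\ge\mu$ and $M=\dim\cD_{-\mu}|_x$ does not depend on $x$.
\end{definition}

In \cite{GSZ} the depth $\mu$ is the least integer with this property, but we do not require it to be minimal. We exclude the trivial case $M=0$. The distribution $\cD_{-\mu}$ is regular and involutive, and we denote by $\cS^{(x)}$ its maximal integral leaf through $x$, with its intrinsic topology. The {\it corank at $x$} is $M-\dim\cD_x$. If it is positive at some point, then $\mu\ge2$.

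\subsection{The Chow-Rashevski\u\i\ Theorem with a sharp number of arcs}
We set $\nu(M,0,\mu)=1$ and
\begin{equation}\label{nu}
\nu(M,c,\mu)=\min\big\{\,M,\ c+2,\ \lfloor14\,c^{1-1/\mu}\rfloor\,\big\}\qquad\text{for }c\ge1 .
\end{equation}
This is a non-decreasing function of $c$.

\begin{theo}\label{main}
For all $M$ and $\mu$ there is a constant $K=K(M,\mu)$ with the following property. Let $(V,\cD)$ be a generalised distribution of uniform $\mu$-type with leaves of dimension $M$, and let $X_1,\dots,X_p$ be any local generators on an open set $\cU$. Let $x_o\in\cU$ have corank $c$, and put $\nu=\nu(M,c,\mu)$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=24pt]
\item For every $\eta>0$ there are a neighbourhood $\cV$ of $x_o$ in $\cS^{(x_o)}$ and a smooth map $\sigma:\cV\to(\bR^p)^\nu$, whose $\nu$ entries have norm less than $\eta$, such that
\[E_\nu(x_o,\sigma(y))=y\qquad\text{for all }y\in\cV.\]
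\item There are a neighbourhood $\cU_o$ of $x_o$ in $\cU$ and $\ve_o>0$ such that any $x\in\cU_o$ and $y\in\cU$ with $d(x,y)<\ve_o$ are joined by a broken line with $\nu$ arcs and length at most $K\,d(x,y)$.
\end{enumerate}
\end{theo}

Every $\cD$-path lies in a leaf, and by (i) the $\cD$-path components are open in the leaves. Since the leaves are connected, they are the $\cD$-path components. Thus Theorem \ref{main} contains \cite[Thm.~3.3]{GSZ}. The constant $K$ is obtained by compactness, and we have no explicit value for it.

We say that a set of generators {\it needs $k$ arcs at $x_o$} if the endpoints of the broken lines from $x_o$ with fewer than $k$ arcs, of any length, do not cover a neighbourhood of $x_o$ in its leaf.

\begin{theo}\label{sharp}\leavevmode
\begin{enumerate}[label=\rm(\roman*),leftmargin=24pt]
\item For all $1\le c<M$ there is a bracket generating generalised distribution on $\bR^M$, of corank $c$ at $0$, with polynomial generators that need $\min\{M,c+2\}$ arcs at $0$. If $c\le M-2$, it is regular and of uniform $(c+1)$-type.
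\item For all $c\ge1$ and $\mu\ge2$ there is a Carnot group of step at most $\mu$, with horizontal distribution of corank $c$, in which a left invariant horizontal frame needs more than $\frac13c^{1-1/\mu}$ arcs at every point.
\end{enumerate}
\end{theo}

\section{Proof of Theorem \ref{main}}\label{proofmain}

In \S\ref{lemmas} and \S\ref{parti} we work on an $M$-dimensional manifold $\cL$, with vector fields $X_1,\dots,X_p$ whose brackets of length at most $\mu$ span every tangent space. The results will be applied first to a leaf, and then to a limit of rescaled leaves. Brackets of vector fields tangent to a submanifold are tangent to it. Hence
\begin{equation}\label{notangent}
\text{\it no submanifold of $\cL$ of positive codimension is tangent to all the $X_i$.}
\end{equation}

\subsection{Two lemmas on the growth of submanifolds}\label{lemmas}
Let $S\subset\cL$ be a submanifold of dimension $m$ and codimension $n$. We denote by $E^S_j$ the restriction of $E_j$ to $S\times(\bR^p)^j$.

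\begin{lem}\label{two}
If $n\ge2$, every neighbourhood of $S\times\{0\}$ in $S\times\bR^p$ contains a point where $E^S_1$ has rank at least $m+2$.
\end{lem}

\begin{proof}
Suppose that the rank is at most $m+1$ on such a neighbourhood. By \eqref{notangent} there is $q\in S$ such that $\{a:X_a|_q\in T_qS\}$ is a proper subspace of $\bR^p$. Choose a basis $b_1,\dots,b_p$ of $\bR^p$ lying outside this subspace. The image of the differential of $E^S_1$ at $(q,0)$ contains $T_qS$ and all the vectors $X_a|_q$. So the rank is equal to $m+1$ near $(q,0)$. By the Constant Rank Theorem, $E_1^S$ maps a neighbourhood of $(q,0)$ onto a submanifold $\Sigma$ of dimension $m+1$.

For each $i$, the map $(s,t)\mapsto E_1(s,tb_i)=\Phi_t^{X_{b_i}}(s)$ sends a neighbourhood of $(q,0)$ in $S\times\bR$ into $\Sigma$, and it is an immersion at $(q,0)$. It therefore parameterises a neighbourhood of $q$ in $\Sigma$. Its derivative with respect to $t$ is $X_{b_i}$, so $X_{b_i}$ is tangent to $\Sigma$ near $q$. By linearity, all the $X_a$ are tangent to one neighbourhood of $q$ in $\Sigma$. Since $m+1<M$, this contradicts \eqref{notangent}.
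\end{proof}

\begin{lem}\label{many}
Let $\Delta\ge0$ be an integer with $\binom{\Delta+\mu}{\mu}\le n$. Then every neighbourhood of $S\times\{0\}$ in $S\times(\bR^p)^\mu$ contains a point where $E^S_\mu$ has rank greater than $m+\Delta$.
\end{lem}

\begin{proof}
Suppose that the rank is at most $m+\Delta$ on such a neighbourhood. Near a point $q\in S$ take coordinates $(\pi,f)$, with values in $\bR^m\times\bR^n$, in which $S=\{f=0\}$. We regard $\pi$ as a retraction onto $S$. The map
\[(s,w)\longmapsto(s',w)=\big(\pi(E_\mu(s,w)),\,w\big)\]
fixes the points $(s,0)$ and is a diffeomorphism near $(q,0)$. Hence, for $(s',w)$ in a product neighbourhood $S'\times B$ of $(q,0)$, we can write
\[E_\mu(s,w)=\big(s',G(s',w)\big),\qquad G=(G^1,\dots,G^n).\]
Here $G(s',0)=0$, and $\p G/\p w$ has rank at most $\Delta$.

We claim that, {\it for each $s'\in S'$, the Taylor polynomials of order $\mu$ at $w=0$ of the functions $G^i(s',\cdot)$ are linearly dependent}. Suppose not. Then each non-trivial linear combination of these functions vanishes at $0$ to an order between $1$ and $\mu$. Take a basis $g_1,\dots,g_n$ of their span that is adapted to the filtration by order of vanishing. The lowest order terms $P_i$ of the $g_i$ are linearly independent homogeneous polynomials, of degrees $d_i\in\{1,\dots,\mu\}$. As $\tau\to0$, the maps $w\mapsto(\tau^{-d_i}g_i(\tau w))_{i=1}^n$ converge in $C^1$ on compact sets to $P=(P_1,\dots,P_n)$. Thus the maximal rank $\Delta'$ of $P$ is at most $\Delta$.

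Let $w_o$ be a point where $P$ has rank $\Delta'$, and let $A$ be a $\Delta'$-dimensional affine subspace through $w_o$, complementary to $\ker dP|_{w_o}$. By the Constant Rank Theorem, $P(w)\in P(A)$ for all $w$ near $w_o$. So a linear combination of $1,P_1,\dots,P_n$ that vanishes on $A$ vanishes near $w_o$, and is therefore trivial. We obtain $n+1$ linearly independent polynomials of degree at most $\mu$ on $A$. This gives $n+1\le\binom{\Delta'+\mu}{\mu}\le n$, a contradiction. The claim is proved.

The matrix of the coefficients of the $n$ Taylor polynomials depends smoothly on $s'$, and it has constant rank on some non-empty open set. By the claim, there are a non-empty open set $S''\subset S'$ and a smooth map $\lambda:S''\to\bR^n\setminus\{0\}$ such that
\[\sum_i\lambda_i(s')\,G^i(s',w)=O(|w|^{\mu+1}),\]
locally uniformly in $s'\in S''$. Put $h=\sum_i(\lambda_i\circ\pi)f^i$ and fix $s\in S''$. Then $h(E_\mu(s,w))=O(|w|^{\mu+1})$. For $1\le j\le\mu$, substitute $w=(t_1a_1,\dots,t_ja_j,0,\dots,0)$ and apply $\p_{t_1}\cdots\p_{t_j}$ at $t=0$. This yields
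\[(X_{a_1}X_{a_2}\cdots X_{a_j}h)(s)=0\qquad\text{for all }a_1,\dots,a_j\in\bR^p .\]
Hence $dh|_s$ annihilates all brackets of length at most $\mu$, and so $dh|_s=0$. But $dh|_s=\sum_i\lambda_i(s)\,df^i|_s\ne0$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main} (i)}\label{parti}
Fix $x\in\cL$ and $\eta>0$. A submanifold $S$ is called {\it $k$-reachable} if there is a smooth map $\sigma:S\to(\bR^p)^k$, with entries of norm less than $\eta$, such that $E_k(x,\sigma(s))=s$ for all $s\in S$. The point $\{x\}$ is $0$-reachable.

We will repeatedly use the following observation. Let $S$ be $k$-reachable, and let $E^S_j$ have rank at least $m'$ at a point $(s,w)$ such that the entries of $w$ have norm less than $\eta$. Then {\it there is a $(k+j)$-reachable submanifold of dimension exactly $m'$}. Indeed, $E^S_j$ embeds a small $m'$-dimensional disc through that point, and on the image of the disc we use the controls $(\sigma(s),w)$.

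\begin{lem}\label{return}
If there is a $k$-reachable submanifold of codimension $n$, then $x$ has a $(2k+n)$-reachable open neighbourhood.
\end{lem}

\begin{proof}
If $n\ge2$, Lemma \ref{two} replaces $(k,n)$ by $(k+1,n-2)$, which leaves $2k+n$ unchanged. So we may assume that $n\le1$. Let $S$ be the submanifold and $\sigma$ its controls. Pick $q\in S$. If $n=1$, use \eqref{notangent} to pick it so that $X_b|_q\notin T_qS$ for some $b$. Write $\sigma(q)=(a_1,\dots,a_k)$ and set $\bar w=(-a_k,\dots,-a_1)$. Then $E_k(\cdot,\bar w)$ is a diffeomorphism from a neighbourhood of $q$ onto a neighbourhood of $x$. Consider the map
\[
s\mapsto E_{2k}\big(x,(\sigma(s),\bar w)\big)\quad\text{if }n=0,\qquad
(s,t)\mapsto E_{2k+1}\big(x,(\sigma(s),tb,\bar w)\big)\quad\text{if }n=1 .
\]
It sends $q$, respectively $(q,0)$, to $x$, and its differential there is invertible. A local inverse provides the required controls.
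\end{proof}

\begin{prop}\label{local}
If the span of $X_1|_x,\dots,X_p|_x$ has codimension $c$ in $T_x\cL$, then $x$ has a $\nu(M,c,\mu)$-reachable open neighbourhood.
\end{prop}

\begin{proof}
The map $E_1(x,\cdot)$ has rank $M-c$ at $0$, so there is a $1$-reachable submanifold of codimension $c$ through $x$. This settles the case $c=0$. Let $c\ge1$, so that $\mu\ge2$. Lemma \ref{return}, applied with $(k,n)=(0,M)$ and with $(k,n)=(1,c)$, gives the bounds $M$ and $c+2$.

It remains to obtain the bound $14c^\kappa$, where $\kappa=1-1/\mu\ge\frac12$. If $c\le12^\mu$, then $c+2\le12c^\kappa+2\le14c^\kappa$ and we are done. So assume that $c>12^\mu$.

Suppose that there is a $k$-reachable submanifold of codimension $n>2\mu$. Let $\Delta$ be the least integer such that $\Delta\ge2\mu$ and $\binom{\Delta+\mu}{\mu}>n$. Then there is a $(k+\mu)$-reachable submanifold of codimension $n-\Delta\ge0$. If $\Delta=2\mu$, this follows by applying Lemma \ref{two} $\mu$ times. If $\Delta>2\mu$, it follows from Lemma \ref{many} for the integer $\Delta-1$.

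To estimate $\Delta$, put $\delta=\Delta/\mu\ge2$. The function $(1+1/\delta)^{\delta+1}$ is decreasing, so
\[
n<\binom{\Delta+\mu}{\mu}\le\frac{(\Delta+\mu)^{\Delta+\mu}}{\Delta^\Delta\mu^\mu}
=\Big(\delta\,(1+1/\delta)^{\delta+1}\Big)^\mu\le\Big(\frac{27}{8}\,\delta\Big)^\mu .
\]
Thus $\Delta\ge\frac8{27}\mu\,n^{1/\mu}$ and, by concavity,
\begin{equation}\label{drop}
n^\kappa-(n-\Delta)^\kappa\ \ge\ \kappa\,n^{-1/\mu}\Delta\ \ge\ \frac{4\mu}{27}.
\end{equation}

Start from $(k,n)=(1,c)$ and repeat this step until the codimension is at most $2\mu$. By \eqref{drop}, the number $N$ of steps satisfies $N\mu\le\frac{27}4c^\kappa$. By Lemma \ref{return}, a neighbourhood of $x$ is reachable with at most
\[2(1+N\mu)+2\mu\ \le\ \tfrac{27}2c^\kappa+2\mu+2\ \le\ 14\,c^\kappa\]
arcs. The last inequality holds because $c^\kappa>12^{\mu-1}\ge4\mu+4$.
\end{proof}

Theorem \ref{main} (i) is Proposition \ref{local} for $\cL=\cS^{(x_o)}\cap\cU$ and $x=x_o$.\hfill$\square$

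\subsection{A lemma on rescalings}
The next lemma is a variant of the rescaling theorems in \cite{NSW,TW,St}, and its proof follows their method. We give the details because we need property (c), and because the constants must not depend on the vector fields. We write $B_\rho$ for the open ball of radius $\rho$ centred at $0\in\bR^M$.

\begin{lem}\label{rescale}
There are positive constants $\rho,C_0,C_1,\dots$, depending only on $M$ and $\mu$, with the following property. In the setting of Theorem \ref{main}, let $r=M-c$ and let $k\ge0$ be an integer. Then there are a neighbourhood $\cU_o$ of $x_o$ and $\ve_o>0$ such that, for all $x\in\cU_o$ and $0<\ve<\ve_o$, there is a local diffeomorphism $\Psi:B_\rho\to\cS^{(x)}\cap\cU$ with $\Psi(0)=x$, for which the vector fields $Z_a=\Psi^*(\ve X_a)$ satisfy:
\begin{enumerate}[label=\rm(\alph*),leftmargin=24pt]
\item $\|Z_a\|_{C^m(B_\rho)}\le C_m|a|$ for $0\le m\le k$;
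\item each vector of the standard basis of $\bR^M$ is the value at $0$ of a bracket of length at most $\mu$ of vector fields $Z_a$ with $|a|\le1$;
\item there are unit vectors $a_1,\dots,a_r\in\bR^p$ and covectors $\alpha^1,\dots,\alpha^r$ on $\bR^M$, with components in $[-2,2]$, such that $\alpha^i(Z_{a_j}|_0)=\delta^i_j$.
\end{enumerate}
\end{lem}

\begin{proof}
{\it Step 1: the bracket relations.} Choose $M$ brackets of length at most $\mu$ of the $X_i$ that form a frame of $\cD_{-\mu}$ near the closure of a small coordinate ball $\cU'\Subset\cU$ centred at $x_o$. Let
\[\cW=\{\ve^jX_{a_1\dots a_j}\ :\ 1\le j\le\mu,\ |a_1|,\dots,|a_j|\le1\}.\]
A {\it $\cW$-derivative of order $m$} of a function is the result of applying $m$ elements of $\cW$ to it. Put $L=2^\mu+M$. If $\ve$ is small enough, then for all $W,W'\in\cW$ we have on $\cU'$
\begin{equation}\label{structure}
[W,W']=\sum_{l=1}^Lg_l\,W^{(l)},\qquad W^{(l)}\in\cW,
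\end{equation}
where the $g_l$ and their $\cW$-derivatives of order at most $k$ are bounded by $1$.

Indeed, let $j$ and $j'$ be the lengths of $W$ and $W'$. If $j+j'\le\mu$, the Jacobi identity writes $[W,W']$ as a signed sum of $2^{j-1}$ elements of $\cW$. If $j+j'>\mu$, expand $[W,W']$ in the elements of $\cW$ that correspond to the chosen frame. Each coefficient is then a positive power of $\ve$ times a function in a fixed bounded subset of $C^k(\cU')$.

{\it Step 2: a maximal frame.} Take $\cU_o\Subset\cU'$ and $x\in\cU_o$. Choose $W_1,\dots,W_M\in\cW$ that maximise $|W_1\wedge\dots\wedge W_M|$ at $x$, and define
\[\Psi(t)=\Phi_1^{\sum_it^iW_i}(x).\]
For small $\ve_o$, this is a smooth map from $B_1$ into $\cS^{(x)}\cap\cU'$. Let $\Omega\subset\cS^{(x)}\cap\cU'$ be the open set where the $W_i$ are linearly independent, and let $(\theta^i)$ be the dual coframe on $\Omega$. Put
\[b^i_W=\theta^i(W)\quad(W\in\cW),\qquad\gamma^l_{ij}=\theta^l([W_i,W_j]).\]
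By Cramer's rule, $|b^i_W(x)|\le1$. Taking the bracket of $W'\in\cW$ with $W=\sum_jb_W^jW_j$, we get
\begin{equation}\label{riccati}
W'b^i_W=\theta^i([W',W])-\sum_jb^j_W\,\theta^i([W',W_j]).
\end{equation}
By \eqref{structure}, the right hand side is bounded by $6ML$ at the points where the continuous function $\max_{i,W}|b^i_W|$ is at most $2$. Moreover, a curve $s\mapsto\Psi(st)$ cannot leave $\Omega$ while this function stays bounded. Indeed, at the first exit point every element of $\cW$ would still be a combination of the $W_i$, and $\cW$ spans a space of dimension $M$. By a continuity argument, if $\rho\le1/(12M^2L)$, then $\Psi(B_\rho)\subset\Omega$ and $|b^i_W|\le2$ on $\Psi(B_\rho)$.

Differentiating repeatedly with \eqref{structure} and \eqref{riccati}, we see that on $\Psi(B_\rho)$ the $\cW$-derivatives of order $m\le k$ of the $b^i_W$ and of the $\gamma^l_{ij}$ are bounded in terms of $m$, $M$ and $\mu$ only.

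{\it Step 3: proof of {\rm(a)} and {\rm(b)}.} Write $\Psi^*\theta^l=\sum_jA^l_j(t)\,dt^j$ and put $\Xi(s,t)=sA(st)$. The pull-back of $\theta^l$ under $(s,t)\mapsto\Psi(st)$ is $t^l\,ds+\sum_j\Xi^l_j\,dt^j$. Since $d\theta^l(W_i,W_h)=-\gamma^l_{ih}$, its exterior derivative gives
\begin{equation}\label{ode}
\p_s\Xi^l_j=\delta^l_j-\sum_{i,h}t^i\,\gamma^l_{ih}(\Psi(st))\,\Xi^h_j,\qquad\Xi(0,t)=0,\qquad\Xi(1,t)=A(t).
\end{equation}
Hence $A(0)=I$ and, after decreasing $\rho$ in terms of $M$ and $\mu$ only, $\|A-I\|\le\frac12$ on $B_\rho$. So $\Psi$ is a local diffeomorphism on $B_\rho$, and the vectors $(\Psi^*W_j)|_0$ form the standard basis. This proves (b).

For any function $\varphi$ on $\Omega$ we have $\p_j(\varphi\circ\Psi)=\sum_lA^l_j\,(W_l\varphi)\circ\Psi$. Thus, for $1\le m\le k$, a $C^{m-1}$ bound for $A$ gives $C^m$ bounds for $\gamma^l_{ij}\circ\Psi$ and $b^i_W\circ\Psi$. By \eqref{ode} and Gronwall's inequality, these give a $C^m$ bound for $A$. By induction on $m$, all these bounds depend only on $m$, $M$ and $\mu$. Since $\Psi^*W=A^{-1}(b_W\circ\Psi)$ and $Z_a$ is linear in $a$, (a) follows.

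{\it Step 4: proof of {\rm(c)}.} Let $a_1,\dots,a_r$ be an orthonormal basis of the orthogonal complement of $\{a:X_a|_{x_o}=0\}$. Choose $1$-forms $\beta^i$ near $x_o$ with $\beta^i(X_{a_j})=\delta^i_j$. At $x_o$ we have $\beta^i(X_a)=\langle a,a_i\rangle$, while the elements of $\cW$ of length at least $2$ are $O(\ve^2)$. So, after shrinking $\cU_o$ and $\ve_o$, we have $|\beta^i(W)|\le2\ve$ on $\cU_o$ for all $W\in\cW$. The covectors $\alpha^i=\ve^{-1}(\Psi^*\beta^i)|_0$ have components $\ve^{-1}\beta^i(W_j|_x)$, and they satisfy (c).
\end{proof}

\subsection{Proof of Theorem \ref{main} (ii)}
For given $M$ there are finitely many values of $c$, so we may fix $M$, $\mu$ and $c$. Suppose that no constant $K$ works. Then for each integer $k\ge1$ there are a distribution, generators and a point $x_o$, with these values of $M$, $\mu$ and $c$, for which (ii) fails with $K=k$. The manifold and the number of generators may depend on $k$.

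Let $\cU_o$ and $\ve_o$ be given by Lemma \ref{rescale} for these data and this $k$. Since (ii) fails for $\cU_o$ and $\ve_o/k$, there are points $x_k\in\cU_o$ and $y_k\ne x_k$ such that $\ve_k:=k\,d(x_k,y_k)<\ve_o$ and
\begin{equation}\label{absurd}
\text{\it no broken line with $\nu$ arcs and length at most $\ve_k$ joins $x_k$ to $y_k$.}
\end{equation}
Let $\Psi_k$ and $Z^k_a$ be given by the lemma for $x_k$ and $\ve_k$.

Put $q=M(\mu+1)$. Let $a^k_1,\dots,a^k_q$ be a list of vectors of norm at most $1$ that includes all those occurring in (b) and (c), and write $Y^k_i=Z^k_{a^k_i}$. After passing to a subsequence, we may assume that the positions in the list of the vectors used in (b) and (c) do not depend on $k$, and that the covectors in (c) converge. By (a) and the Arzel\`a-Ascoli Theorem, we may also assume that each $Y_i^k$ converges to a smooth vector field $Y_i$, with all derivatives, on compact subsets of $B_\rho$.

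By (b), the brackets of length at most $\mu$ of $Y_1,\dots,Y_q$ span $\bR^M$ at $0$, and hence on a neighbourhood $\cL$ of $0$. By (c), the span of the $Y_i|_0$ has codimension at most $c$. Apply Proposition \ref{local} to the $Y_i$, with $\eta=1/(\nu q)$. We obtain $\delta\in(0,\rho)$ and a continuous map
\[\sigma=(\sigma^i_j):\overline{B_\delta}\to(\bR^q)^\nu,\qquad\sum_{i,j}|\sigma^i_j|<1,\]
such that the broken line of the $Y_i$ from $0$ with controls $\sigma(z)$ ends at $z$.

These broken lines fill a compact subset of $B_\rho$. So, for large $k$, the broken line of the $Y^k_i$ from $0$ with controls $\sigma(z)$ is defined for all $z\in\overline{B_\delta}$, and its endpoint $F_k(z)$ satisfies $|F_k(z)-z|\le\delta/2$. For $|\zeta|\le\delta/2$, the map $z\mapsto z-F_k(z)+\zeta$ sends $\overline{B_\delta}$ into itself. By Brouwer's Fixed Point Theorem,
\begin{equation}\label{cover}
\overline{B_{\delta/2}}\subset F_k(\overline{B_\delta}).
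\end{equation}

Now take a control $u$ that steers $x_k$ to $y_k$, with $\int_0^1|u|<2\ve_k/k$. By (a), for large $k$ the solution of $\dot\zeta=Z^k_{u(t)/\ve_k}(\zeta)$, $\zeta(0)=0$, exists on $[0,1]$ and satisfies $|\zeta(t)|\le2C_0/k\le\delta/2$. By uniqueness, $\Psi_k\circ\zeta$ is the trajectory of $u$ from $x_k$. So \eqref{cover} gives a point $z_k$ with $\Psi_k(F_k(z_k))=y_k$.

The image under $\Psi_k$ of the corresponding broken line is a broken line of the original generators. It joins $x_k$ to $y_k$, and its $\nu$ controls are $\ve_k\sum_i\sigma^i_j(z_k)\,a^k_i$, for $j=1,\dots,\nu$. Its length is less than $\ve_k$, which contradicts \eqref{absurd}.\hfill$\square$

\section{Proof of Theorem \ref{sharp}}\label{proofsharp}

\subsection{The bound in terms of the dimension and the corank}
Let $r=M-c$. Put $e=0$ if $r\ge2$ and $e=1$ if $r=1$, so that $\min\{M,c+2\}=c+2-e$. On $\bR^M$ we use coordinates $x,y_e,\dots,y_c$ and, if $r>2$, further coordinates $z_3,\dots,z_r$. Let
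\begin{equation}\label{goursat}
X_1=\frac{\p}{\p x},\qquad X_2=\sum_{j=e}^cx^j\frac{\p}{\p y_j},\qquad X_i=\frac{\p}{\p z_i}\quad(3\le i\le r).
\end{equation}
The brackets of length at most $c+1$ span $\bR^M$ everywhere, and $\dim\cD_0=r$. If $r\ge2$, the generators are pointwise linearly independent.

Consider a broken line from $0$ with $k=c+1-e$ arcs, whose endpoint has $x=0$ and $y_j=0$ for all $j<c$. We show that the endpoint also has $y_c=0$. This proves (i), because it means that no point of the $y_c$-axis other than $0$ is reached with $k$ arcs.

Let $\alpha_i$ and $\beta_i$ be the coefficients of $X_1$ and $X_2$ on the $i$-th arc. Put $x_i=\alpha_1+\dots+\alpha_i$, so that $x_0=x_k=0$, and let
\[Q(x)=x^e\prod_{i=1}^k(x-x_i).\]
This polynomial is monic of degree $c+1$, and $0$ is a multiple root when $e=1$. So $Q'=\sum_{j=e}^cq_jx^j$ with $q_c=c+1$. At the endpoint,
\[
(c+1)\,y_c=\sum_{j=e}^cq_jy_j=\sum_{i=1}^k\beta_i\int_0^1Q'(x_{i-1}+t\alpha_i)\,dt .
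\]
If $\alpha_i\ne0$, the $i$-th integral is $(Q(x_i)-Q(x_{i-1}))/\alpha_i=0$. If $\alpha_i=0$, it is $Q'(x_i)$, which vanishes because $x_i=x_{i-1}$ is a multiple root of $Q$. (For $i=1$, use $x_0=x_k$ if $k\ge2$, and note that $Q=x^2$ if $k=1$.) Hence $y_c=0$.

\begin{rem}
The constructions of \cite{GSZ} and \cite{ABB} use only the flows of the individual generators. Under that restriction the bound $2M$ is almost optimal, so that linear combinations are essential in Theorem \ref{main}. To see this, take $r=2$ in \eqref{goursat}. A path of that kind that reaches a point of the $y_c$-axis other than $0$ must follow $X_2$ at no fewer than $c+1$ distinct values of $x$, since otherwise a monic polynomial of degree $c$ would vanish at all of them. It must then also contain $c+1$ arcs of $X_1$, for a total of at least $2M-2$ arcs.
\end{rem}

\subsection{The bound in terms of the corank and the depth}
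Let $r=\lceil2c^{1/\mu}\rceil$, so that $2\le r\le3c^{1/\mu}$. Let $\ell_j$ be the dimension of the $j$-th layer of the free nilpotent Lie algebra of step $\mu$ on $r$ generators. By Witt's formula $\sum_{j\mid\mu}j\,\ell_j=r^\mu$ (see \cite{Re}),
\[\sum_{j=2}^\mu\ell_j\ \ge\ \frac{r^\mu-r}{\mu}\ \ge\ \frac{r^\mu}{2\mu}\ \ge\ \frac{2^\mu c}{2\mu}\ \ge\ c .\]
Taking repeatedly the quotient by a line in the last non-zero layer, we obtain a Carnot group of rank $r$, dimension $r+c$ and step at most $\mu$. For a left invariant horizontal frame, $E_k(x,\cdot)$ is a smooth map on $\bR^{rk}$, so its image has measure zero if $rk<r+c$. Hence at least $1+c/r>\frac13c^{1-1/\mu}$ arcs are needed. This proves (ii).\hfill$\square$

\section{A corollary for Carnot groups}\label{carnot}

Let $G$ be a Carnot group, whose first layer $H$ carries a scalar product. We take as generators the left invariant vector fields given by an orthonormal basis of $H$. The endpoints of the broken lines from the identity $1_G$ are then the products $\exp(a_1)\cdots\exp(a_k)$ with $a_j\in H$.

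\begin{cor}\label{global}
Let $G$ have dimension $M$ and step $\mu$, let $c=M-\dim H$, and put $\nu=\nu(M,c,\mu)$. Then every $g\in G$ can be written as
\[g=\exp(a_1)\cdots\exp(a_\nu),\qquad a_j\in H,\qquad\sum_j|a_j|\le K(M,\mu)\,d(1_G,g).\]
\end{cor}

\begin{proof}
By Theorem \ref{main} (ii), this holds when $d(1_G,g)$ is small. The dilations of $G$ are automorphisms that multiply the $a_j$ and the distance $d$ by the same factor. So it holds for every $g$.
\end{proof}

In particular, three arcs suffice in corank one and four arcs suffice in corank two, which recovers the upper bounds of \cite{GZ,Gr1} quoted in the Introduction. For Carnot groups of step two the optimal number can be found exactly, if no condition is imposed on the length. The next proposition gives three arcs for $c\le3$, in agreement with \cite{GZ,Gr2}. The linear algebra behind it is Rubei's result \cite{Ru} that the maximal dimension of an affine space of invertible real skew-symmetric $2m\times2m$ matrices is $m(m-1)$. The proof includes the short argument that we need.

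\begin{prop}\label{steptwo}
In a Carnot group of step two and corank $c$, every element is a product of $2\lfloor\sqrt c\rfloor+1$ exponentials of elements of $H$. For every $c\ge1$ there is such a group in which fewer factors do not suffice.
\end{prop}

\begin{proof}
The bracket is a surjective linear map $\lambda:\Lambda^2H\to\bR^c$, and
\[\exp(a_1)\cdots\exp(a_k)=\exp\Big(\sum_ia_i+\lambda\Big(\tfrac12\sum_{i<j}a_i\wedge a_j\Big)\Big).\]
Given $v\in H$ and $z\in\bR^c$, choose $\omega\in\lambda^{-1}(z)$ of minimal rank $2m$, and write $\omega=\sum_{j=1}^mu_j\wedge u_{m+j}$ with linearly independent $u_j$. To a Hermitian $m\times m$ matrix $R+iT$ we associate the bivector with matrix $\left(\begin{smallmatrix}T&R\\-R&T\end{smallmatrix}\right)$ with respect to the $u_j$. This correspondence is real linear, it doubles the rank, and it sends $I$ to $\omega$. If $m^2>c$, some non-zero Hermitian matrix $P$ is sent into $\ker\lambda$. For a non-zero eigenvalue $\tau$ of $P$, the matrix $I-P/\tau$ then gives an element of $\lambda^{-1}(z)$ of rank less than $2m$. Hence $m\le\lfloor\sqrt c\rfloor$.

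In $\bR^{2m+1}$, with standard basis $(e_i)$, let $v_o=\sum_ie_i$ and $\omega_o=\frac12\sum_{i<j}e_i\wedge e_j$. The kernel of the matrix of $\omega_o$ is spanned by the covector $\xi=(1,-1,\dots,-1,1)$, and $\xi(v_o)=1$. So $\omega_o$ is a bivector of rank $2m$ in the hyperplane $\ker\xi$, which does not contain $v_o$. Therefore there is a linear map $\bR^{2m+1}\to H$ that takes $\omega_o$ to $\omega$ and $v_o$ to $v$. The images $a_i$ of the $e_i$ satisfy $\exp(a_1)\cdots\exp(a_{2m+1})=\exp(v+z)$.

For the second claim, let $m=\lfloor\sqrt c\rfloor$ and $H=\bR^{2m}$. Let $\lambda$ be the quotient map of $\Lambda^2H$ by the space of the matrices $\left(\begin{smallmatrix}0&A\\-A^T&B\end{smallmatrix}\right)$, with $A$ strictly upper triangular and $B$ skew-symmetric. The corank is $m(2m-1)-m(m-1)=m^2$. Let $z$ be the image of $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Every element of $\lambda^{-1}(z)$ has determinant $\det(I+A)^2=1$. So, if $\exp(z)=\exp(a_1)\cdots\exp(a_k)$, the $a_i$ span $H$. Their sum is zero, and hence $k\ge2m+1$. The product of this group with $c-m^2$ copies of the three-dimensional Heisenberg group has corank $c$ and the same property.
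\end{proof}

We do not know whether the bound $2\lfloor\sqrt c\rfloor+1$ holds locally for all distributions of uniform $2$-type. We also do not know the smallest constant that can replace $14$ in \eqref{nu}.

\end{document}
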